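# Beyond the Static Mixture: A Square-Root-Logarithmic Limit on Budget-Dependent Data Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

When training domains have different power-law exponents, the optimal data mixture moves with the token budget, and a water-filling curriculum follows it exactly. This paper determines how many tokens such adaptation can save over one fixed mixture. For each separable corpus, the factor saved on a window of budgets lies between $(L+2)/e$ and $L+1$, where $L$ is the total-variation length of the path of optimal mixtures. Both leading constants are optimal. Over all corpora with exponents in a fixed interval, the largest factor on $[D_-,D_+]$ is $\Theta(\sqrt{\ln(D_+/D_-)})$, however many domains there are. Concave, scale-free transfer between domains cannot increase this worst case. By contrast, every mixture that is optimal at some single budget can lose a power of $D_+/D_-$, whose exponent we compute. For unbounded horizons, an integral test characterizes the achievable overheads. The main tool is a Carleman-type inequality, which also shows that minimax regret and minimax redundancy differ by less than one nat for monotone likelihood ratio families on finite alphabets.

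## 1. Introduction

Power-law learning curves [1, 2] are now used to divide a token budget among data domains. In the basic model, training on $n_k$ tokens from domain $k$ leaves the excess risk

$$R(n)=\sum_{k=1}^K c_k n_k^{-\beta_k},\qquad R^\star(D):=\min_{n_1+\dots+n_K=D}R(n).\tag{1}$$

Unless the exponents coincide, the optimal mixture $w^\star(D)$ depends on $D$. A run whose stopping time is unknown therefore cannot stay optimal by sampling from a fixed distribution.

This dependence has been studied closely. Kang et al. [3] showed that the optimal counts follow a straight line in logarithmic coordinates, and observed mixture rankings that reverse with the budget. Medvedev et al. [4] derived the large-budget proportions. Shukor et al. [5] and Dai and Zheng [6] developed mixing laws with interacting domains. Closest to this paper, Zhao and Ren [7] constructed a curriculum that attains $R^\star(D)$ at every $D$, and reported a 35.2% token saving over uniform sampling in an example. These results describe how the optimum moves. To our knowledge, none determines the value of following it relative to the best fixed mixture. The immediate upper bound, from uniform sampling, is a factor $K$.

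A parallel question arises in universal coding, where one distribution must replace a whole family. Shtarkov [8] identified the minimax regret, and Rissanen [9] computed its large-sample asymptotics. Grünwald and Harremoës [10] showed that regret and redundancy are finite together for left-truncated one-dimensional exponential families. The mixing problem requires a quantitative comparison that is uniform over families and uses no large-sample limit.

**Table 1.** Worst-case token overhead for separable corpora, with a fixed exponent interval and $T=\ln(D_+/D_-)\to\infty$. The spread $\Lambda$ is defined in (3).

| Policy | Overhead | Reference |
|---|---|---|
| Water-filling curriculum | $1$ | [7] |
| Best schedule with $s$ stages | $\Theta(1+\sqrt{T\Lambda}/s)$ | Corollary 5, Theorem 6 |
| Best static mixture | $\Theta(\sqrt{T\Lambda})$ | Theorem 6 |
| Best mixture tuned at one budget | $\Theta(e^{T\tanh(\Lambda/4)})$ | Proposition 8 |

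The paper makes three contributions (Table 1).

1. *A law for each corpus (Section 3).* The length of the optimal path determines the overhead of static mixing up to a sharp factor $e$. It determines the overhead of staged schedules up to universal constants.
2. *Worst-case growth (Section 4).* We prove matching bounds in the number of domains, the window length and the exponent spread. We also separate the best static mixture from all tuned ones.
3. *Transfer and unbounded horizons (Section 5).* Independent domains are the worst case among concave homogeneous transfer laws. An overhead $O(g(\ln D))$ is achievable uniformly over corpora exactly when $\int^\infty g^{-2}<\infty$.

Section 2 gives the setup, Section 6 evaluates the bounds numerically, and Section 7 discusses their scope. Appendices A–D contain complete proofs.

## 2. Problem Setup and Preliminaries

### 2.1 Structural Assumptions and the Static Gap

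Vector inequalities are coordinatewise, and $|n|=\sum_k n_k$. Exponents lie in an interval $[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+<\infty$. We set $0^{-\beta}=\infty$.

**Assumption 1 (Separable Corpus).** The risk has the form (1) with all $c_k>0$.

**Assumption 2 (Transfer Corpus).** The risk is

$$R(n)=\sum_{j=1}^J c_j\,h_j(n)^{-\beta_j},\qquad c_j>0,$$

where each $h_j:\mathbb R_+^K\to\mathbb R_+$ is continuous, concave, homogeneous of degree one and not identically zero.

Such $h_j$ are superadditive and hence nondecreasing. Assumption 2 includes nonnegative transfer matrices, positive multi-power domain curves, and the pseudocount law $h_k(n)=n_k+w_0|n|$ fitted in [7]. Assumption 1 is in force until Section 5.

Fix a window $I=[D_-,D_+]$ and put $T=\ln(D_+/D_-)>0$. A vector $W\ge0$ *covers* the budget $D$ if $R(DW)\le R^\star(D)$. This means that the mixture $W/|W|$, run for $|W|D$ tokens, matches the best allocation of $D$ tokens. The *static gap* is

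$$G:=\inf\{|W|:\ W\text{ covers every }D\in I\}\ \ge 1.\tag{2}$$

No curriculum improves on $R^\star$, so $G$ bounds the token saving of every curriculum. Under Assumption 1, the curriculum of [7] attains this saving.

### 2.2 The Water-Filling Path and Covering Conditions

Define

$$\rho_k=\frac1{1+\beta_k},\qquad \rho_\pm=\frac1{1+\beta_\mp},\qquad \Lambda=\ln\frac{\rho_+}{\rho_-}=\ln\frac{1+\beta_+}{1+\beta_-}.\tag{3}$$

As in [3, 7], the optimal allocations are found by equating all marginal returns $c_k\beta_kn_k^{-\beta_k-1}$ to a common value $e^{-x}$. This gives

$$n_k(x)=a_ke^{\rho_kx},\qquad a_k=(c_k\beta_k)^{\rho_k},\qquad D(x)=|n(x)|,\qquad p(x):=\frac{n(x)}{D(x)}=w^\star(D(x)).$$

The optimal mixtures thus form an exponential family. With $m(x)=\sum_k\rho_kp_k(x)$,

$$(\ln D)'=m,\qquad p_k'=(\rho_k-m)p_k,\qquad m'=\sum_kp_k(\rho_k-m)^2.\tag{4}$$

Every choice of $a_k>0$ and $\rho_k\in(0,1)$ defines a corpus. Multiplying all $a_k$ by a constant rescales budgets, so only the length $T$ of the window matters in examples.

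Let $D(x_\pm)=D_\pm$. The *speed* and *length* of the path are

$$V(x)=\tfrac12\sum_k|p_k'(x)|=\sum_k(p_k'(x))_+,\qquad L=\int_{x_-}^{x_+}V(x)\,dx.$$

Since $V=\sum_kp_k(m-\rho_k)_+\le m$, every window satisfies

$$L\le T.\tag{5}$$

For positive $W$, not necessarily normalized, write $\mathrm{KL}(p\|W)=\sum_kp_k\ln(p_k/W_k)$.

**Lemma 1 (Covering Conditions).** *Let $p=w^\star(D)$.*

*(a) If $W$ covers $D$, then $\mathrm{KL}(p\|W)\le0$.*

*(b) If $W$ covers $D$, then $W_k\ge p_k^{1+1/\beta_-}$ for every $k$.*

*(c) If $\sum_kp_k(p_k/W_k)^{\beta_+}\le1$, and in particular if $W\ge p$, then $W$ covers $D$.*

The proof is in Appendix A.

## 3. Path Length and the Static Gap

The *envelope* $\overline W_k=\max_{D\in I}w_k^\star(D)$ covers the whole window. Its normalization is Shtarkov's normalized maximum likelihood distribution [8]. It protects each domain separately, whereas (2) lets gains on one domain offset losses on another. We show that this freedom is worth at most a factor $e$.

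### 3.1 A Carleman Inequality and the Path-Length Law

Call a $C^1$ path of positive probability vectors on $\{1,\dots,K\}$ *monotone* if each ratio $p_{k+1}(x)/p_k(x)$ is nondecreasing. This is the monotone likelihood ratio property. The water-filling path is monotone once the domains are sorted by $\rho_k$.

**Lemma 2 (Carleman Inequality Along a Monotone Path).** *Let $p$ be a monotone path on $[x_-,x_+]$ with speed $V$. For $W>0$, put $\Phi(x)=\exp(-\mathrm{KL}(p(x)\|W))$. Then*

$$\Phi(x_-)+\int_{x_-}^{x_+}\Phi(x)V(x)\,dx+\Phi(x_+)\ \le\ e\,|W|.$$

The proof, in Appendix B.2, follows the weighted AM–GM method used by Pólya for Carleman's inequality [11]. The new ingredient is the choice of weights, which are the probability fluxes along the path.

**Theorem 3 (Path-Length Law).** *For every separable corpus and every window,*

$$\frac{L+2}{e}\ \le\ G\ \le\ |\overline W|=L+1.$$

*Neither leading constant can be improved uniformly over corpora. There are sequences with $L\to\infty$ along which $G/L\to1/e$, and others along which $G/L\to1$.*

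*Proof sketch.* Each share rises and then falls, which gives $|\overline W|=1+L$. A covering vector has $\Phi\ge1$, so Lemma 2 gives the lower bound. The two constants are approached as the exponents tend to zero and to infinity. See Appendix B.3.

**Corollary 4 (Regret and Redundancy Differ by Less Than One Nat).** *For a monotone path, define*

$$\mathrm{Red}=\min_Q\max_x\mathrm{KL}(p(x)\|Q),\qquad \mathrm{Reg}=\ln\sum_k\max_xp_k(x),$$

*where $Q$ ranges over probability vectors. Then $\mathrm{Red}\le\mathrm{Reg}<\mathrm{Red}+1$. The constant $1$ is optimal even for exponential families.*

The proof is in Appendix B.4. The bound applies at every sample size to i.i.d. data from a finite one-parameter exponential family, because the product family is again such a family.

### 3.2 Staged Schedules

An *$s$-stage schedule* samples from a piecewise-constant mixture $q(t)$ with at most $s$ pieces. Let $G_s$ be the infimum of the $\gamma$ for which some such schedule satisfies $R(\int_0^{\gamma D}q(t)\,dt)\le R^\star(D)$ for all $D\in I$. Thus $G_1=G$.

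**Corollary 5 (Value of Additional Stages).** *For every separable corpus and every $s\ge1$,*

$$\max\Big\{1,\frac{L+2}{es}\Big\}\le G_s\le 7+\frac{2L}{s}.$$

The proof is in Appendix B.5.

## 4. Worst-Case Growth and Tuned Mixtures

By Theorem 3, it remains to find how long the optimal path can be. Motion requires variance among the active exponents. By (4), that variance also increases $m$, which is confined to $[\rho_-,\rho_+]$.

### 4.1 The Square-Root Law

Let $\mathcal G(K,T)$ be the supremum of $G$ over separable corpora with at most $K$ domains and exponents in $[\beta_-,\beta_+]$. The value $K=\infty$ allows any finite number of domains. Following [7], write $\beta_{\rm eff}=1/m-1$ for the effective exponent of the optimal learning curve.

**Theorem 6 (Square-Root Law).**

*(i) Every separable corpus satisfies*

$$G\le1+\frac12\sqrt{T\ln\frac{1+\beta_{\rm eff}(D_-)}{1+\beta_{\rm eff}(D_+)}}\le1+\frac12\sqrt{T\Lambda}.$$

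*(ii) For all $K$, $T$ and exponent intervals, with $\mu=\min\{K-1,\,T,\,\sqrt{T\Lambda}\}$,*

$$\frac{1+\mu}{17}\le\mathcal G(K,T)\le1+\mu.$$

*(iii) For every fixed exponent interval,*

$$0.296\le\liminf_{T\to\infty}\frac{\mathcal G(\infty,T)}{\sqrt{T\Lambda}}\le\limsup_{T\to\infty}\frac{\mathcal G(\infty,T)}{\sqrt{T\Lambda}}\le\frac12.$$

*Proof sketch.* We have $2V\le\sqrt{m'}$, and Cauchy–Schwarz splits $\int\sqrt{m'}$ into the factors $\int m$ and $\int m'/m$. A square-root count of the same kind governs polygonal approximation of convex functions [12]. For the lower bounds, about $\sqrt{T\Lambda/8}$ domains with geometrically spaced $\rho_k$ take turns holding at least 96% of the optimal mixture. See Appendix C.2.

Two boundary regimes admit sharper statements.

**Proposition 7 (Short Windows and Unrestricted Exponents).**

*(i) Every separable corpus satisfies*

$$\ln G\le\frac{1+\beta_+}{32}\Big(\frac{\beta_+-\beta_-}{1+\beta_-}\Big)^2T^2.$$

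*(ii) Over separable corpora with $K\ge2$ domains and arbitrary positive exponents,*

$$\sup G=1+(K-1)\big(1-e^{-T/(K-1)}\big).$$

The proof is in Appendix C.3. Letting $K\to\infty$ in (ii) gives the exact value $1+T$.

### 4.2 Mixtures Tuned at a Single Budget

A common procedure optimizes the mixture at one budget and reuses it. Let $G_{\rm tuned}$ be the infimum in (2) over vectors $W=\gamma\,w^\star(D')$, with $\gamma,D'>0$ chosen freely.

**Proposition 8 (Polynomial Cost of Tuning).** *Every separable corpus satisfies*

$$G_{\rm tuned}\le(D_+/D_-)^{\tanh(\Lambda/4)}.$$

*For each $T\ge1$, some three-domain corpus has $G\le3$ and*

$$G_{\rm tuned}\ge2\cdot3^{-2-1/\beta_-}\,(D_+/D_-)^{\tanh(\Lambda/4)}.$$

The proof is in Appendix C.4. Attaining Theorem 6 can therefore require a mixture that is optimal at no budget.

## 5. Cross-Domain Transfer and Unbounded Horizons

With transfer, the optimal mixtures need not form an exponential family. A separation argument nevertheless reduces the worst case to independent domains.

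We allow the permitted overhead to vary with the budget. For a nonempty set $I\subseteq[D_-,\infty)$ and a function $g:[0,\infty)\to[1,\infty)$, define

$$G_g=\inf\big\{|W|:\ g(\ln(D/D_-))\,W\text{ covers }D\text{ for all }D\in I\big\}.$$

### 5.1 Reduction to Independent Domains

**Theorem 9 (Transfer Does Not Enlarge the Worst Case).** *For a transfer corpus, $G_g$ is at most the supremum of $G_g$ over separable corpora with the same exponents $\beta_1,\dots,\beta_J$. In particular, Proposition 7(i) holds under Assumption 2, and*

$$G\le\min\Big\{K,\ J,\ 1+T,\ 1+\tfrac12\sqrt{T\Lambda}\Big\}.$$

*Proof sketch.* Separate the affordable values of $h(W)$ from those that cover every budget. The normal vector assigns a token price to each $h_j$. Buying each $h_j$ independently at that price defines a separable corpus whose gap is at least as large, up to an arbitrarily small error. See Appendix D.1.

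**Remark 10 (Mixture-Dependent Floors).** The conclusion fails for the quadratic coupling in [7], which adds a term that does not decay with $D$. For $R(n)=n_1^{-\beta}+n_2^{-\beta}+(n_1/|n|)^2$ and $I=[1,D_+]$, one has $G\ge c_\beta D_+^{\beta/(\beta+2)}$ with $c_\beta>0$. See Appendix D.2.

### 5.2 An Integral Test for Unbounded Horizons

**Theorem 11 (Integral Test).** *Let $I=[D_-,\infty)$ and let $g\ge1$ be nondecreasing. Under either assumption, the supremum of $G_g$ over corpora with exponents in $[\beta_-,\beta_+]$ is finite if and only if $\int_0^\infty g(v)^{-2}dv<\infty$. In that case,*

$$G_g\le1+\frac12\Big(\Lambda\int_0^\infty g(v)^{-2}dv\Big)^{1/2}.$$

The proof is in Appendix D.3. For every $\varepsilon>0$, an overhead of order $\sqrt{\ln D\,(\ln\ln D)^{1+\varepsilon}}$ is achievable uniformly over corpora. An overhead of order $\sqrt{\ln D\,\ln\ln D}$ is not.

## 6. Numerical Evaluation of the Bounds

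Table 2 evaluates the proved inequalities, rounded upward. No training runs are involved. By Theorem 9, each row holds for any number of domains and any transfer law satisfying Assumption 2.

**Table 2.** Upper bounds on the static gap.

| Exponents | $D_+/D_-$ | Bound on $G$ | Source |
|---|---|---|---|
| $[0.2,0.4]$ | $10^3$ | $1.06$ | Proposition 7(i) |
| $[0.18,0.85]$, as in an example of [7] | $10^4$ | $2.02$ | Theorem 6(i) |
| $(0,1]$ | $10^6$ | $2.55$ | Theorem 6(i) |
| $(0,1]$ | $10^{12}$ | $3.19$ | Theorem 6(i) |

## 7. Discussion

The advantage of a water-filling curriculum over the best static mixture is unbounded in the worst case, but it grows very slowly. The exponent variance that moves the mixture also drives the effective exponent toward its limit, so rapid motion cannot persist.

For practice, the failure of tuned mixtures to transfer across budgets does not show that a curriculum is needed. For a separable law, the normalized envelope is explicit and within a factor $e$ of the best static choice. For a transfer law, (2) is a convex program.

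The results assume a known risk that depends only on token counts. They do not cover order effects, repeated data or mixture-dependent floors. The order of growth in Theorem 6 is settled, but we have not determined its leading constant within $[0.296,0.5]$.

## Appendix A. Proofs for Section 2: Problem Setup and Preliminaries

*Proof of Lemma 1.* A covering vector has positive coordinates. Let $D=D(x)$. Since $c_k\beta_kn_k(x)^{-\beta_k}=e^{-x}Dp_k$,

$$R(DW)-R^\star(D)=e^{-x}D\sum_kp_k\frac{(p_k/W_k)^{\beta_k}-1}{\beta_k}.$$

For $z>0$, the quantity $(z^b-1)/b=\int_1^zt^{b-1}dt$ is nondecreasing in $b$ and tends to $\ln z$ as $b\downarrow0$. Replacing each fraction by this limit gives (a). Replacing each $\beta_k$ by $\beta_-$ gives $\sum_kp_k^{1+\beta_-}W_k^{-\beta_-}\le1$, and keeping one term gives (b). Replacing each $\beta_k$ by $\beta_+$ gives (c). ∎

## Appendix B. Proofs for Section 3: Path Length and the Static Gap

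### B.1 Supporting Lemma on Nested Paths

**Lemma 12 (Nested Paths).** *Fix $K\ge2$ and $A_1,\dots,A_K>0$. Put $B_j=A_1+\dots+A_j$ and $u^{(j)}=(A_1,\dots,A_j,0,\dots,0)/B_j$. For $M>1$, let*

$$N_k(y)=A_k\exp(M^ky),\qquad y_j=-M^{-j-1/2}.$$

*As $M\to\infty$, $N(y_j)\to B_ju^{(j)}$ for every $j$. Moreover, the distance from $N(y)/|N(y)|$ to the segment $[u^{(j)},u^{(j+1)}]$ tends to zero uniformly for $y\in[y_j,y_{j+1}]$.*

*Proof.* At $y=y_j$ we have $M^k|y|\le M^{-1/2}$ for $k\le j$, and $M^k|y|\ge M^{1/2}$ for $k>j$. This gives the first claim. On $[y_j,y_{j+1}]$ the same bounds hold for $k\le j$ and $k\ge j+2$, while $0<N_{j+1}\le A_{j+1}$. For $\theta\in[0,1]$, the normalization of $(A_1,\dots,A_j,\theta A_{j+1},0,\dots,0)$ lies on the stated segment. ∎

### B.2 Proof of Lemma 2 (Carleman Inequality Along a Monotone Path)

**Step 1: Concave weights.** Fix $x$ and let $F_k=\sum_{i\le k}p_i$, with $F_0=0$. Let $f:[0,1]\to\mathbb R_+$ be continuous and concave, and let $\bar f_k$ be its average on $[F_{k-1},F_k]$. We claim that

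$$\sum_kW_k\bar f_k\ge e^{-1}\,\Phi(x)\max f.\tag{6}$$

The case $f\equiv0$ is trivial, so normalize $\max f=f(u_0)=1$. Concavity gives $f(u)\ge u/u_0$ for $u<u_0$, and $f(u)\ge(1-u)/(1-u_0)$ for $u>u_0$. Hence $\int_0^1\ln f\ge-1$, a classical estimate of Berwald type.

The interval $[F_{k-1},F_k]$ has length $p_k$. Jensen's inequality on each interval therefore yields $\sum_kp_k\ln\bar f_k\ge-1$. By weighted AM–GM,

$$\sum_kp_k\frac{W_k\bar f_k}{p_k}\ge\exp\Big(\sum_kp_k\ln\frac{W_k}{p_k}+\sum_kp_k\ln\bar f_k\Big)\ge e^{-1}\Phi(x).$$

**Step 2: The flux is concave.** Let $f$ be the piecewise-linear function with $f(F_k)=-F_k'(x)$ for $0\le k\le K$. Then $f(0)=f(1)=0$. Its slope on the $k$th interval is $-p_k'/p_k$, which is nonincreasing in $k$ because the path is monotone. Thus $f$ is concave and nonnegative.

Its maximum is the sum of its positive increments, namely $\sum_k(-p_k')_+=V(x)$. With $C_k=(F_{k-1}+F_k)/2$, its averages are $\bar f_k=-C_k'(x)$. So (6) gives

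$$-\sum_kW_kC_k'(x)\ge e^{-1}\Phi(x)V(x).\tag{7}$$

**Step 3: Endpoints and summation.** Apply (6) with $f(u)=1-u$ at $x_-$, and with $f(u)=u$ at $x_+$:

$$\sum_kW_k(1-C_k(x_-))\ge e^{-1}\Phi(x_-),\qquad\sum_kW_kC_k(x_+)\ge e^{-1}\Phi(x_+).$$

Add these to the integral of (7). The left sides sum to $|W|$. ∎

### B.3 Proof of Theorem 3 (Path-Length Law)

**Step 1: The two bounds.** By (4), $m$ is nondecreasing, so $p_k'$ changes sign at most once, from positive to negative. Hence

$$\overline W_k=p_k(x_-)+\int_{x_-}^{x_+}(p_k')_+\,dx.$$

Summing gives $|\overline W|=1+L$, and Lemma 1(c) gives $G\le|\overline W|$. If $W$ covers $I$, then $\Phi\ge1$ by Lemma 1(a). Lemma 2 then gives $L+2\le e|W|$.

**Step 2: Sharpness of $1/e$.** In Lemma 12 take $A_k=1$ and $M>2$. Consider the corpus

$$a_k=1,\qquad\rho_k=1-2/M+M^{k-K-1}\in(0,1).$$

Its exponents are at most $b_M:=2/(M-2)$, and $p(M^{K+1}y)=N(y)/|N(y)|$. Choose the window corresponding to $y\in[y_1,y_K]$. Since $u_j^{(j)}=1/j$,

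$$\liminf_{M\to\infty}(1+L)\ge\sum_{j=1}^K\frac1j.$$

Put $W_k=(k-1)^{k-1}/k^k$, with $0^0=1$. Then $W_1\cdots W_j=j^{-j}$, so $\mathrm{KL}(u^{(j)}\|W)=0$. By convexity, $\mathrm{KL}(\cdot\|W)\le0$ on every segment $[u^{(j)},u^{(j+1)}]$. Lemma 12 and continuity give

$$\max_x\mathrm{KL}(p(x)\|W)\le o(1)\qquad(M\to\infty).\tag{8}$$

As $b\downarrow0$, the power mean $(\sum_kp_k(p_k/W_k)^b)^{1/b}$ decreases to $\exp\mathrm{KL}(p\|W)$. The convergence is uniform on the simplex by Dini's theorem. Lemma 1(c), with $\beta_+=b_M$, shows that $(1+o(1))W$ covers the window.

Finally, $W_k=1/(ek)+O(k^{-2})$, so $|W|=e^{-1}\ln K+O(1)$. Let $K\to\infty$, taking $M$ large enough for each $K$. Then $L\to\infty$ and, in view of Step 1, $G/L\to1/e$.

**Step 3: Sharpness of $1$.** In any corpus, keep the $a_k$ and replace each $\rho_k$ by $\varepsilon\rho_k$, where $0<\varepsilon<1$. This only reparametrizes $n(x)$, so $w^\star(D)$ and $L$ are unchanged. All exponents now exceed $b=1/\varepsilon-1$. Lemma 1(b) gives

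$$G\ge\sum_k\overline W_k^{\,1+1/b}\longrightarrow1+L\qquad(\varepsilon\downarrow0).\tag{9}$$

Applying this to the paths of Step 2 completes the proof. ∎

### B.4 Proof of Corollary 4 (Regret and Redundancy)

Taking $Q_k$ proportional to $\max_xp_k(x)$ gives $\mathrm{Red}\le\mathrm{Reg}$. A minimizing $Q$ is positive, and $W=e^{\mathrm{Red}}Q$ has $\Phi\ge1$. Since $\max_xp_k\le p_k(x_-)+\int(p_k')_+$, Lemma 2 gives

$$e^{\mathrm{Reg}}+1\le L+2\le e^{\mathrm{Red}+1}.$$

For the family in Step 2 of B.3, let $M\to\infty$. Then $e^{\mathrm{Reg}}\ge\ln K-o(1)$, while (8) gives $e^{\mathrm{Red}}\le e^{-1}\ln K+O(1)$. The difference $\mathrm{Reg}-\mathrm{Red}$ therefore approaches $1$ as $K\to\infty$. ∎

### B.5 Proof of Corollary 5 (Value of Additional Stages)

**Step 1: Lower bound.** Suppose a schedule with mixtures $q^{(1)},\dots,q^{(s)}$ has overhead $\gamma$. Its counts at time $\gamma D$ are at most $\gamma D\sum_iq^{(i)}$. Hence $\gamma\sum_iq^{(i)}$ covers $I$, and $G\le s\gamma$. Also $\gamma\ge1$, because $R^\star$ is strictly decreasing.

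**Step 2: Upper bound.** If $L<1$, use $G\le2$. Otherwise put $r=\min\{s,\lfloor L\rfloor\}$ and $\ell=L/r$, so that $1\le\ell\le\max\{2,L/s\}$. Cut the window at $D_-=b_0<\dots<b_r=D_+$ into pieces of path length $\ell$. By (5), $b_i\ge e^\ell b_{i-1}$.

Let $U^{(i)}$ be the envelope over pieces $i$ and $i+1$, which has mass $1+2\ell$. For $i=r$, pad the envelope of the last piece to this mass. Define $y(D)$ by $y(0)=0$, with $y'=U^{(1)}$ on $(0,b_1)$ and $y'=U^{(i)}$ on $(b_{i-1},b_i)$.

On the first piece, $y(D)\ge Dw^\star(D)$. On piece $i\ge2$, both $U^{(i-1)}$ and $U^{(i)}$ dominate $w^\star(D)$, so

$$y(D)\ge(D-b_{i-2})\,w^\star(D)\ge(1-e^{-\ell})Dw^\star(D).$$

Thus $y(D)/(1-e^{-\ell})$ dominates the optimal allocation. It is the count vector at time $\gamma D$ of an $r$-stage schedule, where

$$\gamma=\frac{1+2\ell}{1-e^{-\ell}}=1+2\ell+\frac{1+2\ell}{e^\ell-1}\le3+2\ell\le7+\frac{2L}s.\qquad∎$$

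## Appendix C. Proofs for Section 4: Worst-Case Growth and Tuned Mixtures

### C.1 Supporting Lemma on Ladder Corpora

Given $\rho_1<\dots<\rho_K$ in $(0,1)$, set

$$x_1=0,\qquad x_{k+1}=x_k+\frac8{\rho_{k+1}-\rho_k}.$$

Choose the $a_k$ recursively so that $n_k=n_{k+1}$ at $(x_k+x_{k+1})/2$. Call the resulting corpus a *ladder*.

**Lemma 13 (Ladder Estimates).** *In a ladder, $n_k(x_j)/n_j(x_j)\le e^{-4|k-j|}$, and hence $p_j(x_j)\ge\tanh2>0.96$. Suppose further that $K\ge2$ and $\rho_k=\rho_-e^{(k-1)h}$, with $h=\Lambda/(K-1)$. Then*

$$\ln\frac{D(x_K)}{D(x_1)}\le\frac{8(K-1)^2}\Lambda+4(K-1)+0.04,\tag{10}$$

*and $n_k(x_j)/n_j(x_j)=\omega_{k-j}(h)$, where for $i\ge0$*

$$-\ln\omega_{\pm i}(h)=\sum_{l=0}^{i-1}\Big(4+8\sum_{t=1}^le^{\pm th}\Big)\longrightarrow4i^2\qquad(h\to0).\tag{11}$$

*Proof.* By construction,

$$\ln\frac{n_{k+1}(x)}{n_k(x)}=(\rho_{k+1}-\rho_k)\Big(x-\frac{x_k+x_{k+1}}2\Big).\tag{12}$$

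At $x=x_j$, this is at most $-4$ if $j\le k$ and at least $4$ if $j>k$. The first claim follows, since $\sum_{i\in\mathbb Z}e^{-4|i|}=\coth2$.

In the geometric case,

$$\ln\frac{n_{k+1}(x_{k+1})}{n_k(x_k)}=\frac{\rho_k+\rho_{k+1}}2(x_{k+1}-x_k)=4\coth\frac h2\le4+\frac8h.$$

Sum over $k$, and use $D(x_1)\ge n_1(x_1)$ and $D(x_K)\le n_K(x_K)\coth2$. This gives (10), because $\ln\coth2<0.04$.

Finally, $(\rho_{k+1}-\rho_k)(x_{l+1}-x_l)=8e^{(k-l)h}$. Substituting this in (12) and summing over consecutive domains gives (11). ∎

### C.2 Proof of Theorem 6 (Square-Root Law)

**Step 1: Upper bounds.** By (4), $2V=\sum_kp_k|\rho_k-m|\le\sqrt{m'}$. Therefore

$$2L\le\Big(\int_{x_-}^{x_+}m\,dx\Big)^{1/2}\Big(\int_{x_-}^{x_+}\frac{m'}m\,dx\Big)^{1/2}=\sqrt{T\ln\frac{m(x_+)}{m(x_-)}}\le\sqrt{T\Lambda}.$$

Theorem 3 gives (i). Together with (5) and $|\overline W|\le K$, this also gives the upper bounds in (ii) and (iii).

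**Step 2: Uniform lower bound.** If $\mu<6$, use $G\ge1$. Otherwise take the geometric ladder with $K'=1+\lfloor\mu/6\rfloor\le K$ domains. Since $T\ge\mu\ge6$, the right side of (10) is at most

$$\tfrac8{36}T+\tfrac46T+0.04\le T.$$

The budgets $D(x_1),\dots,D(x_{K'})$ thus fit in a window of length $T$. On that window, $1+L=|\overline W|\ge0.96K'\ge0.16\mu$. Theorem 3 yields $G\ge(1+0.16\mu)/e\ge(1+\mu)/17$.

**Step 3: Asymptotic lower bound.** Take the geometric ladder with the largest $K$ for which the right side of (10) is at most $T$. As $T\to\infty$, we have $K\sim\sqrt{T\Lambda/8}$ and $h\to0$.

Let $\mathcal J$ consist of the integers in $[\sqrt K,K-\sqrt K]$. Write

$$p_k(x_j)=\omega_{k-j}(h)/Z_j,\qquad Z_j=\sum_{k=1}^K\omega_{k-j}(h).$$

Use (11), the bound $\omega_i\le e^{-4|i|}$ and dominated convergence. Uniformly over $j\in\mathcal J$, we obtain $Z_j\to Z:=\sum_{i\in\mathbb Z}e^{-4i^2}$, and the entropy $H_j$ of $p(x_j)$ tends to

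$$H=\ln Z+Z^{-1}\sum_{i\in\mathbb Z}4i^2e^{-4i^2}=0.1773\ldots$$

Likewise, uniformly in $k$,

$$\sum_{j\in\mathcal J}p_k(x_j)\le\frac{\sum_{i\in\mathbb Z}\omega_i(h)}{\min_{j\in\mathcal J}Z_j}=1+o(1).$$

If $W$ covers the window, Jensen's inequality and Lemma 1(a) give

$$\sum_kp_k(x_j)W_k\ge\exp\Big(\sum_kp_k(x_j)\ln W_k\Big)\ge e^{-H_j}.$$

Summing over $j\in\mathcal J$ yields $|W|\ge(1-o(1))Ke^{-H}$. Since $e^{-H}/\sqrt8>0.296$, part (iii) follows. ∎

### C.3 Proof of Proposition 7 (Short Windows and Unrestricted Exponents)

**Step 1: Short windows.** Let $\psi=\ln D$, $\alpha=1+\beta_+$ and $\sigma=(\rho_+-\rho_-)/2$. By (4), $\psi''\le\sigma^2$. Let $x_c$ be the midpoint of $[x_-,x_+]$. Since $\psi'\ge\rho_-$, each $x$ in this interval equals $x_c+d$ with $|d|\le T/(2\rho_-)$.

Concavity of $\psi(x)-\sigma^2x^2/2$ gives

$$\ln\sum_kp_k(x)^\alpha p_k(x_c)^{1-\alpha}=\psi(x_c+\alpha d)-\alpha\psi(x_c+d)+(\alpha-1)\psi(x_c)\le\tfrac12\alpha(\alpha-1)\sigma^2d^2.$$

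By Lemma 1(c), $\gamma\,p(x_c)$ covers the window when $\ln\gamma=\alpha\sigma^2T^2/(8\rho_-^2)$. This is (i), because $2\sigma/\rho_-=(\beta_+-\beta_-)/(1+\beta_-)$.

**Step 2: Upper bound in (ii).** Sort the domains by $\rho_k$. By (4), maximizers $z_k\in[x_-,x_+]$ of $p_k$ can be chosen nondecreasing in $k$. With $F_k=\sum_{i\le k}p_i$,

$$|\overline W|=\sum_{k=1}^K\big(F_k(z_k)-F_{k-1}(z_k)\big)=1+\sum_{k=1}^{K-1}\big(F_k(z_k)-F_k(z_{k+1})\big).$$

Put $t_k=\ln(D(z_{k+1})/D(z_k))$, so that $\sum_kt_k\le T$. The product $DF_k=\sum_{i\le k}n_i$ is increasing in $x$. Hence the $k$th summand in the last sum is at most $1-e^{-t_k}$. Concavity of this function gives the bound.

**Step 3: Lower bound in (ii).** Fix $0<T'<T$. Apply Lemma 12 with $B_j=e^{(j-1)T'/(K-1)}$, and take $a_k=A_k$ and $\rho_k=M^{k-K-1}$. Then $n(M^{K+1}y)=N(y)$. For large $M$, the budgets $|N(y_j)|$ fit in a window of length $T$, and

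$$1+L\ge\sum_j\frac{A_j}{B_j}-o(1)=1+(K-1)\big(1-e^{-T'/(K-1)}\big)-o(1).$$

Apply the rescaling (9), then let $M\to\infty$ and $T'\uparrow T$. ∎

### C.4 Proof of Proposition 8 (Polynomial Cost of Tuning)

**Step 1: Upper bound.** Let $v(x)=\ln(D(x)/D_-)$. Fix $z\in[x_-,x_+]$, and put $t=v(z)$ and $\bar m=m(z)$. We have

$$\ln\frac{p_k(x)}{p_k(z)}=\rho_k(x-z)-(v(x)-t).$$

Convexity of $v$ gives $x-z\le(v(x)-t)/\bar m$. So, for $x$ in the window,

$$\ln\frac{p_k(x)}{p_k(z)}\le\frac1{\bar m}\max\big\{(\rho_+-\bar m)(T-t),\ (\bar m-\rho_-)t\big\}.$$

By continuity, some $z$ makes the two terms equal. The bound is then

$$T\,\frac{\rho_++\rho_--\bar m-\rho_+\rho_-/\bar m}{\rho_+-\rho_-}\le T\,\frac{\sqrt{\rho_+}-\sqrt{\rho_-}}{\sqrt{\rho_+}+\sqrt{\rho_-}}=T\tanh\frac\Lambda4.$$

Thus $e^{T\tanh(\Lambda/4)}p(z)\ge\overline W$, and this vector covers the window.

**Step 2: Lower bound.** Put $\rho_0=\sqrt{\rho_-\rho_+}$ and $X=(T-\ln\frac32)/\rho_0$. Take

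$$n_1=e^{\rho_-x},\qquad n_2=e^{\rho_0x},\qquad n_3=e^{\rho_0X+\rho_+(x-X)}.$$

Then $D(0)\ge2$ and $D(X)\le3e^{\rho_0X}$, so both budgets fit in a window of length $T$. Also $p_1(0)\ge1/3$ and $p_3(X)\ge1/3$. By Lemma 1(b), every covering vector has $\min\{W_1,W_3\}\ge3^{-1-1/\beta_-}$.

For every real $x$, comparison with $n_2$ gives

$$\min\{p_1(x),p_3(x)\}\le\min\big\{e^{-(\rho_0-\rho_-)x},\,e^{-(\rho_+-\rho_0)(X-x)}\big\}\le e^{-\rho_0X\tanh(\Lambda/4)}.$$

The last quantity is the value at which the two exponentials cross. It is at most $\frac32e^{-T\tanh(\Lambda/4)}$, which proves the bound on $G_{\rm tuned}$. The vector $(1,1,1)$ covers every budget, so $G\le3$. ∎

## Appendix D. Proofs for Section 5: Cross-Domain Transfer and Unbounded Horizons

### D.1 Proof of Theorem 9 (Transfer Does Not Enlarge the Worst Case)

**Step 1: Separation.** Write $g_D=g(\ln(D/D_-))$ and $h=(h_1,\dots,h_J)$. Since $n\le|n|\mathbf1$, we have $h(n)\le|n|\,h(\mathbf1)$. Hence $h(\mathbf1)>0$, the vector $\mathbf1$ covers every budget, and $G_g\le K$.

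Fix $0<t<G_g$ and define

$$\mathcal A=\{y\in\mathbb R^J:\ y\le h(W)\text{ for some }W\ge0\text{ with }|W|\le t\},$$

$$\mathcal B=\Big\{y>0:\ \sum_jc_j(g_DDy_j)^{-\beta_j}\le R^\star(D)\text{ for all }D\in I\Big\}.$$

Both sets are nonempty and convex. They are disjoint, since a common point would give $G_g\le t$. Thus some $\lambda\ne0$ satisfies $\sup_{\mathcal A}\lambda\cdot y\le\inf_{\mathcal B}\lambda\cdot y$.

The set $\mathcal A$ is downward closed, so $\lambda\ge0$. It contains a positive vector, so the supremum is positive. Scale $\lambda$ to make the supremum equal to $t$. By homogeneity, $\lambda\cdot h(n)\le|n|$ for every $n\ge0$.

For $\delta>0$, the positive vector $\tilde\lambda=(\lambda+\delta\mathbf1)/(1+\delta|h(\mathbf1)|)$ then satisfies

$$\tilde\lambda\cdot h(n)\le|n|\quad(n\ge0),\qquad\tilde\lambda\cdot y\ge t_\delta:=\frac t{1+\delta|h(\mathbf1)|}\quad(y\in\mathcal B).$$

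**Step 2: The separable corpus.** On $J$ domains, define

$$\tilde R(z)=\sum_jc_j(z_j/\tilde\lambda_j)^{-\beta_j}.$$

For any $n$, the allocation $z_j=\tilde\lambda_jh_j(n)$ has $|z|\le|n|$ and $\tilde R(z)=R(n)$. Therefore $\tilde R^\star\le R^\star$.

If $\tilde W$ is feasible in the definition of $G_g$ for $\tilde R$, it follows that $(\tilde W_j/\tilde\lambda_j)_j\in\mathcal B$. Hence $|\tilde W|\ge t_\delta$. Letting $\delta\downarrow0$ and $t\uparrow G_g$ proves the reduction. The stated consequences follow from Theorem 6 and Proposition 7(i), with $g\equiv1$. ∎

### D.2 Proof of Remark 10 (Mixture-Dependent Floors)

Put $\theta=\beta/(\beta+2)$ and $C=2^{\beta+1}+1$. For $D\ge1$, the share $w_1=D^{-\theta}/2$ shows that $R^\star(D)\le CD^{-2\theta}$. Suppose $W$ covers $[1,D_+]$. The condition at $D_+$ gives $(W_1/|W|)^2\le CD_+^{-2\theta}$. The condition at $1$ gives $W_1^{-\beta}\le C$. Thus $|W|\ge C^{-1/2-1/\beta}D_+^\theta$. ∎

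### D.3 Proof of Theorem 11 (Integral Test)

**Step 1: Sufficiency.** By Theorem 9, it suffices to treat a separable corpus. Put $v(x)=\ln(D(x)/D_-)$ and

$$W_k=p_k(x_-)+\int_{x_-}^\infty\frac{(p_k'(x))_+}{g(v(x))}\,dx.$$

Since $g\ge1$ is nondecreasing, $g(v(x))W\ge p(x)$ for every $x\ge x_-$. So $W$ is feasible. Using $2V\le\sqrt{m'}$ and $dv=m\,dx$,

$$|W|\le1+\frac12\int_{x_-}^\infty\frac{\sqrt{m'}}{g(v(x))}\,dx\le1+\frac12\Big(\int_{x_-}^\infty\frac{m'}m\,dx\Big)^{1/2}\Big(\int_0^\infty\frac{dv}{g(v)^2}\Big)^{1/2}.$$

The first integral on the right is at most $\Lambda$.

**Step 2: Necessity.** Suppose $\int_0^\infty g^{-2}=\infty$. Fix $A>0$, and define $x_1=0$ and $x_{k+1}=x_k+Ag(x_k)$. Then $x_k\to\infty$, and monotonicity of $g$ gives

$$\sum_k\frac1{g(x_k)}=\frac1A\sum_k\frac{x_{k+1}-x_k}{g(x_k)^2}\ge\frac1A\int_0^\infty g^{-2}=\infty.$$

Set $\rho_1=\rho_-$ and $\rho_{k+1}=\rho_k+8/(Ag(x_k))$. There is a last index $K$ with $\rho_K\le\rho_+$, and it satisfies

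$$\sum_{k=1}^K\frac1{g(x_k)}>\frac{A(\rho_+-\rho_-)}8.$$

The ladder with these $\rho_k$ has exactly the points $x_1,\dots,x_K$. Scale it so that $D(0)=D_-$. Since $m<1$, we have $v(x_k)\le x_k$. By Lemmas 1(b) and 13, every feasible $W$ satisfies $g(x_k)W_k\ge0.96^{1+1/\beta_-}$. Therefore

$$G_g\ge0.96^{1+1/\beta_-}\,\frac{A(\rho_+-\rho_-)}8.$$

As $A$ is arbitrary, the supremum is infinite already over separable corpora. ∎

## References

[1] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[2] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.

[3] F. Kang, Y. Sun, B. Wen, S. Chen, D. Song, R. Mahmood and R. Jia. AutoScale: Scale-aware data mixing for pre-training LLMs. arXiv:2407.20177, 2024.

[4] M. Medvedev, K. Lyu, Z. Li and N. Srebro. Shift is good: Mismatched data mixing improves test performance. arXiv:2510.25108, 2025.

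[5] M. Shukor et al. Scaling laws for optimal data mixtures. arXiv:2507.09404, 2025.

[6] R. Dai and S. Zheng. Explaining data mixing scaling laws. arXiv:2606.08167, 2026.

[7] T. Zhao and Z. Ren. Beyond the log-linear frontier: Pre-asymptotic analysis of finite-budget neural scaling laws. arXiv:2611.13534, 2026.

[8] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23(3), 1987.

[9] J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory* 42(1), 1996.

[10] P. Grünwald and P. Harremoës. Regret and Jeffreys integrals in exp. families. arXiv:0903.5399, 2009.

[11] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

[12] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.
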